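# Agreeing on One Model through Byzantine Servers: The Optimal Dependence on the Number of Clients under Sparse Uploading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Fed-MS (Qi et al., ICDCS 2024), $K$ honest clients communicate through $P$ parameter servers, of which $B<P/2$ are Byzantine. Each client uploads to one random server per round. A Byzantine server can answer different clients differently, so the clients end up with different models. We determine how fast this disagreement can be removed as a function of $K$. Fix $P$ and $B\ge1$. Consider all protocols that preserve unanimous inputs and make one upload per client per round, to a server chosen independently of the inputs and messages. For bounded inputs, the optimal mean-square disagreement after $T$ rounds is $\Theta(K^{-T})$ for every $T\le B$, and it is $e^{-\Omega(K)}$ from $T=B+1$ on. The main result is the lower bound $\frac1{48}\big(\frac{B}{180PTK}\big)^T$ for $T\le B$. It allows unlimited messages, memory and shared secret keys, and it uses only crash faults. It shows that the stateless filter of Fed-MS has the best possible exponent of $K$ during the first $B$ rounds. A new protocol then reaches exact agreement in $B+1$ rounds, except with probability exponentially small in $K/(BP)$, against any Byzantine minority and without signatures.**

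***Index Terms*—Federated Learning, Byzantine Servers, Approximate Agreement, Lower Bounds.**

## I. Introduction

A trusted parameter server (PS) in federated learning averages the local models, and it also gives every client the same result. Standard convergence analyses use both properties [2]. At the network edge, where a PS can be compromised, neither is guaranteed.

Qi et al. [1] proposed Fed-MS for this setting. Each of $K$ clients uploads its model to one of $P$ PSs, chosen uniformly at random. Each PS broadcasts the average of its uploads, and each client takes a trimmed mean of the $P$ answers. This *sparse uploading* keeps the uplink cost of a single-server system.

Sparse uploading also leaves the benign PSs with different averages. A Byzantine PS can therefore pull different clients toward different models. Qi et al. point out this inconsistency. However, the proof of their bound on the spread of the local models [1, Lemma 1] restarts all clients from a common model after each aggregation.

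We ask how closely any protocol can meet that premise. Could a better filter remove the inconsistency? Could memory, longer messages or signatures remove it faster?

Classical lower bounds for agreement do not answer these questions, because the clients never fail. Indeed, one client uploading to $2B+1$ PSs would give everyone a common model in a single round. Any obstruction must come from sparse uploading itself.

We measure disagreement by the variance of the clients' outputs, for inputs in the unit ball. Protocols must preserve a unanimous input when no PS fails. An upload schedule is *oblivious* if it does not depend on inputs or messages, as in Fed-MS. For $1\le B<P/2$, our contributions are as follows.

- **A lower bound for all protocols (Theorem 1).** With one upload per round on an oblivious schedule, the worst-case expected disagreement after $T\le B$ rounds is at least
$$\frac1{48}\Big(\frac{B}{180\,PTK}\Big)^T .$$
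The proof uses only crashes fixed in advance. For such faults, the base is optimal up to an absolute constant when $P$ divides $K$ (Proposition 1). With $s$ uploads per round on an arbitrary schedule, the order $K^{-T}$ remains a lower bound for $T\le B/(2s)$. In the same ranges of $T$, deterministic protocols obey a lower bound that does not decrease with $K$.

- **Optimality of Fed-MS (Theorem 2).** Against Byzantine PSs, $T$ repetitions of the Fed-MS exchange leave disagreement at most $\big(\frac{2P(P-B)}{(P-2B)K}\big)^T$ in every dimension. Its exponent of $K$ is thus optimal among oblivious one-upload protocols for $T\le B$.

- **Exact agreement one round later (Theorem 3).** With the same random schedule and longer messages, the clients can reach identical models in $B+1$ rounds. The failure probability is at most $2P(B+1)^2e^{-K/(8BP)}$.

These results concern the consistency of the clients' models. We make no claim about their distance from the optimum, and we do not use the convergence theorem of [1].

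**Roadmap.** Section II reviews earlier work, Section III defines the problem, and Section IV describes the protocols. Section V proves the lower bound. Section VI proves the upper bounds and applies the results to training. Section VII concludes.

## II. Related Work

**Learning with Byzantine Servers.** El-Mhamdi et al. [3] control the drift between replicated PSs through communication among the PSs. In a peer-to-peer model, collaborative learning is equivalent to a form of approximate agreement [4]. Del Pozzo et al. [5] reshuffle clients among communicating aggregators in an asynchronous network with $P>3B$. Averaging random groups before a robust aggregator is the bucketing idea of Karimireddy et al. [6]. Our analysis of the Fed-MS exchange combines that idea with the usual order-statistic bounds for trimmed means [1], [7].

**Approximate and Exact Agreement.** Approximate agreement was introduced by Dolev et al. [7]. The closest lower bound to ours is Fekete's [8]. Among $n$ parties, any $t$ of which may be Byzantine, a deterministic $T$-round protocol can be forced to retain a fraction $\big(\frac{t}{T(n+t)}\big)^T$ of the input range. This bound is asymptotically tight; see [9] for a recent account. Exact deterministic agreement takes $t+1$ rounds [10] and, without authentication, requires $n>3t$ [11].

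These round bounds use chains of indistinguishable executions, a method that also applies to randomized consensus [12]. We retain the recursive silencing of faulty parties from those proofs. Our new step replaces the passage through the clients one at a time by a path of product distributions, which we control with the Cramér–Rao and Efron–Stein inequalities.

**Exposing Inconsistent Parties.** Our $(B+1)$-round protocol follows the principle that each round either produces agreement or exposes a faulty party [13]. Its pruning rule is related to the trust graphs of Wan et al. [14]. Fitzi and Maurer [15] showed that three-party broadcast channels raise the resilience of agreement from one third to one half. Here, clients moving randomly between PSs provide the additional consistency.

## III. System Model and Problem Definitions

### A. Sparse Uploading with Byzantine PSs

There are $K\ge2$ honest clients and $P$ PSs, with $1\le B<P/2$. Client $k$ has an input $x_k\in\mathbb R^d$, such as its latest local model. A communication round has two stages.

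- **Upload.** Each client sends arbitrary messages to at most $s$ PSs. Unless stated otherwise, $s=1$.
- **Dissemination.** Each PS sends an arbitrary message to each client.

There are no other links, and receivers know the sender of each message. After $T\ge1$ rounds, client $k$ outputs $y_k\in\mathbb R^d$.

All randomness of the protocol is collected in a variable $\omega$ whose law does not depend on the inputs. Each party has access to some function of $\omega$. This covers private coins, shared coins and secret keys. A party's *view* consists of its input, its randomness and the messages it has received. Its actions are functions of its view.

The schedule is *oblivious* if the destinations of all uploads are functions of $\omega$ alone. It is *uniform* if each client draws one fresh, independent, uniformly random PS in each round.

**Capability of Byzantine PSs.** A set of at most $B$ PSs is corrupted before the execution. These PSs see the inputs and everything that has happened, including the benign messages of the current round. They do not see future random choices. They may send anything to any client.

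A *fixed crash pattern* is a much weaker attack. Each of at most $B$ PSs behaves correctly until a specified round. In that round it reaches only a specified set of clients, and afterwards it is silent. The pattern does not depend on $\omega$.

### B. Problem Definition

A protocol is *valid* if all clients output $x$ whenever all inputs equal $x$ and no PS fails. The *disagreement* of the outputs is
$$V=\frac1K\sum_{k=1}^K\|y_k-\bar y\|^2,\qquad \bar y=\frac1K\sum_{k=1}^K y_k .$$
This is the quantity considered in [1, Lemma 1]. For a $\mu$-strongly convex, $L$-smooth objective, the average loss of the clients' models exceeds the loss of $\bar y$ by between $\mu V/2$ and $LV/2$.

We study
$$\mathcal D(T)=\inf_{\text{protocol}}\ \sup_{\|x_k\|\le1}\ \sup_{\text{adversary}}\ \mathbb E V ,\tag{1}$$
where the infimum is over valid $T$-round protocols with $s=1$ and an oblivious schedule.

## IV. Byzantine-Resilient Agreement Protocols

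### A. Challenges and Solutions

Random uploading reduces disagreement because each benign PS averages about $K/P$ randomly chosen clients. Averaging alone need not make the models identical, so our second protocol also exposes Byzantine PSs.

If a PS tells two large groups of clients different things, every benign PS is likely to hear from both groups in the next round. All benign PSs can then accuse it. The difficulty is that an exposed PS can still send inconsistent *accusations*, and so influence which other PSs a client trusts. We use a pruning rule whose result does not depend on anything an exposed PS says.

### B. Detailed Description

Both protocols use the uniform schedule. Each client starts with its input as its model and outputs its final model.

**The Fed-MS exchange [1].** Each client uploads its model, and each PS broadcasts the average of its uploads. In every coordinate, a client discards the $B$ largest and $B$ smallest of the $P$ values and averages the rest. Empty PSs are not treated in [1]. We let a PS with no upload stay silent, and let a client substitute its own model for any missing or malformed answer.

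**Algorithm 1: Cross-checking.** Each PS $i$ keeps a suspect list $Q_i$, initially empty. All medians are coordinate-wise lower medians. Repeat the following for $B+1$ rounds.

1. Each client uploads its model and the $P$ messages it received in the previous round, if any.
2. PS $i$ adds $j$ to $Q_i$ if two of its uploaders report different messages from PS $j$.
3. PS $i$ broadcasts $(a_i,Q_i)$. Here $a_i$ is the median of the uploaded models, or $\bot$ if there are none. Clients read a missing or malformed message as $(\bot,\emptyset)$.
4. Using the lists it just received, each client calls $i$ and $j$ *compatible* if $i\notin Q_j$ and $j\notin Q_i$. The case $i=j$ is included. It computes the largest set $U$ of PSs in which every member is compatible with at least $P-B$ members.
5. The client adopts the median of the values $a_i\ne\bot$ with $i\in U$. If there are none, it keeps its model.

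The property in step 4 is closed under unions, so $U$ is well defined. It can be found by repeatedly deleting a PS that is compatible with fewer than $P-B$ remaining PSs. Both protocols are valid.

## V. Lower Bound Analysis

### A. Notations and Assumptions

Fix a valid $T$-round protocol with at most $s$ uploads per client per round. Put $q=s$ if its schedule is oblivious, and $q=2s$ otherwise. Assume $T\le B/q$, and set
$$N=(3qPT/B)^q .$$
We use inputs that are $0$ or the first unit vector, and we look only at the first coordinate of the outputs. We may therefore assume $d=1$.

Partition the PSs into $\lceil P/b\rceil$ blocks of size at most $b=\lfloor B/(qT)\rfloor$. Since $b\ge B/(2qT)$, there are at most $3qPT/B$ blocks. Let $\mathcal S$ be the family of unions of $q$ blocks, with repetitions allowed. Then:

- $|\mathcal S|\le N$;
- each member of $\mathcal S$ contains at most $B/T$ PSs;
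- every set of at most $q$ PSs is contained in a member of $\mathcal S$.

A *scenario of length* $t\in\{0,\dots,T\}$ is a sequence
$$\sigma=(z_0;\,S_1,z_1;\,\dots;\,S_t,z_t),\qquad z_u\in\{0,1\}^K,\quad S_u\in\mathcal S\cup\{\emptyset\}.$$
It specifies a full $T$-round execution. Client $k$ has input $z_0(k)$. In round $u\le t$, the PSs of $S_u$ that have not crashed earlier reach exactly the clients with $z_u(k)=1$, and they are silent afterwards. There are no other faults. Thus each scenario consists of inputs and a fixed crash pattern of at most $B$ PSs.

We use two operations on scenarios.

- $\sigma[z]$ is $\sigma$ with its last vector replaced by $z$.
- $\sigma\oplus S=(\sigma;S,\mathbf 0)$ additionally silences $S$ from round $t+1$ on.

Let $Y(\sigma)$ and $V(\sigma)$ be the average and the disagreement of the final outputs. Both are functions of $\omega$. Write $\|Z\|_\omega=(\mathbb E_\omega Z^2)^{1/2}$, and define
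$$
\begin{aligned}
D^2&=\max_\sigma\ \mathbb E_\omega V(\sigma),\\
\Phi_t&=\max_{\sigma\text{ of length }t}\ \|Y(\sigma[\mathbf 1])-Y(\sigma[\mathbf 0])\|_\omega &&(0\le t\le T),\\
A_t&=\max_{\sigma\text{ of length }t-1,\ S\in\mathcal S}\ \|Y(\sigma\oplus S)-Y(\sigma)\|_\omega &&(1\le t\le T).
\end{aligned}
$$
We may assume $D<\infty$. Validity gives $\Phi_0=1$.

We will bound $\Phi_t$ in terms of $D$, working backward from $t=T$. Changing the $K$ bits of $z_t$ one at a time would lose a factor $K$ per round. The purpose of Lemmas 3–5 is to lose only $\sqrt K$.

### B. Analysis for Silencing a Set of PSs

Fix a split of the clients into two *halves* of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Each has at least $K/3$ clients.

**Lemma 1.** *Fix $\omega$. If at least $K/3$ clients have the same final view in $\sigma$ and $\sigma'$, then*
$$(Y(\sigma)-Y(\sigma'))^2\le 6\big(V(\sigma)+V(\sigma')\big).$$

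*Proof.* Such a client has the same output $y_k$ in both executions. Hence
$$(Y(\sigma)-Y(\sigma'))^2\le2(y_k-Y(\sigma))^2+2(y_k-Y(\sigma'))^2 .$$
Sum over these clients and divide by their number. ∎

**Lemma 2.** *We have $\Phi_T\le\sqrt{48}\,D$, and $A_t\le\sum_{u=t}^T\Phi_u$ for $1\le t\le T$.*

*Proof.* Change $z_T$ from $\mathbf 0$ to $\mathbf 1$ one half at a time. Each change preserves the final views of the other half. By Lemma 1, each moves $Y$ by at most $\sqrt{12}\,D$ in norm. This gives the first claim.

Now let $\sigma$ have length $t-1$. By definition,
$$\|Y(\sigma\oplus S)-Y(\sigma;S,\mathbf 1)\|_\omega\le\Phi_t .$$
If $t=T$, then $(\sigma;S,\mathbf 1)$ gives the same execution as $\sigma$, so $A_T\le\Phi_T$.

If $t<T$, put $\sigma'=(\sigma;\emptyset,\mathbf 1)$. Then $\sigma'$ gives the same execution as $\sigma$, and $\sigma'\oplus S$ gives the same execution as $(\sigma;S,\mathbf 1)$. Hence $A_t\le\Phi_t+A_{t+1}$. ∎

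### C. Analysis for Hiding a Group of Clients

Fix $\omega$ and a scenario $\sigma$ of length $t<T$, and put $r=T-t$. For $\mathbf S=(S_{t+1},\dots,S_{t+j})\in\mathcal S^j$ with $0\le j\le r$, define
$$\sigma_{\mathbf S}[z]=\sigma[z]\oplus S_{t+1}\oplus\dots\oplus S_{t+j},\qquad f_{\mathbf S}(z)=Y(\sigma_{\mathbf S}[z]).$$

Let $J$ be a set of clients, and let $\xi$ assign bits to the clients outside $J$. We say that $\mathbf S$ *hides $J$ at $\xi$* if the following hold at the end of round $t+j$ of $\sigma_{\mathbf S}[z]$, as $z$ ranges over the extensions of $\xi$.

- **(H1)** The views of the clients outside $J$, and of the PSs outside $S_{t+1}\cup\dots\cup S_{t+j}$, do not vary.
- **(H2)** The view of each client $k\in J$ depends only on $z(k)$.

**Lemma 3.** *The empty sequence hides every $J$ at every $\xi$. Suppose that $\mathbf S$ has length $j<r$ and hides $J$ at $\xi$. Then $J$ has a partition $(J_S)_{S\in\mathcal S}$, possibly with empty parts, such that $(\mathbf S,S)$ hides $J_S$ at every extension of $\xi$ to the complement of $J_S$.*

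*Proof.* Up to the end of round $t$, the bit $z(k)$ affects only what client $k$ receives in round $t$, or its input if $t=0$. This proves the first claim.

By (H2), a client $k\in J$ has at most two possible views before round $t+j+1$. Its possible upload destinations in that round therefore form a set of at most $2s$ PSs. For an oblivious schedule, there are at most $s$. Choose $S\in\mathcal S$ containing all of them, and put $k$ in $J_S$. This partition does not depend on the bits inside $J$.

Fix all bits outside $J_S$, consistently with $\xi$, and vary those inside $J_S$. The executions $\sigma_{\mathbf S}[z]$ and $\sigma_{(\mathbf S,S)}[z]$ coincide through round $t+j$. By (H1) and (H2), all clients outside $J_S$ have fixed views at that time, so their next uploads are fixed. The clients in $J_S$ upload only to PSs in $S$.

Every PS outside $S_{t+1}\cup\dots\cup S_{t+j}\cup S$ therefore has a fixed view in round $t+j+1$, and the PSs in this union are silent. Thus every client receives fixed messages in this round. Both (H1) and (H2) follow for $J_S$. ∎

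Now let $z$ have independent Bernoulli($p$) entries, with $0<p<1$. Write $\mathbb E_p$ and $\operatorname{Var}_p$ for expectation and variance over $z$.

We use the Efron–Stein inequality [16, Theorem 3.1]. For a square-integrable function $f$ of independent variables $Z_1,\dots,Z_n$, it states that
$$\operatorname{Var}f\le\sum_{i=1}^n\mathbb E\operatorname{Var}\big(f\mid (Z_l)_{l\ne i}\big).$$

Define functions $W_{\mathbf S}$ recursively by
$$
W_{\mathbf S}(z)=
\begin{cases}
6V(\sigma_{\mathbf S}[z]),&\text{if }\mathbf S\text{ has length }r,\\[2pt]
2\displaystyle\sum_{S\in\mathcal S}\Big[\big(f_{\mathbf S}(z)-f_{(\mathbf S,S)}(z)\big)^2+W_{(\mathbf S,S)}(z)\Big],&\text{otherwise.}
\end{cases}\tag{2}
$$

**Lemma 4.** *If $J$ lies in one half and $\mathbf S$ hides $J$ at $\xi$, then*
$$\operatorname{Var}_p(f_{\mathbf S}\mid\xi)\le\mathbb E_p[W_{\mathbf S}\mid\xi].$$
*Consequently, $\operatorname{Var}_p(f_\emptyset)\le2\,\mathbb E_pW_\emptyset$.*

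*Proof.* We use downward induction on the length of $\mathbf S$.

At length $r$, let $z$ and $z'$ be independent random extensions of $\xi$. By (H1), the clients of the other half have the same final views under both. Lemma 1 gives
$$\operatorname{Var}_p(f_{\mathbf S}\mid\xi)=\tfrac12\mathbb E\big(f_{\mathbf S}(z)-f_{\mathbf S}(z')\big)^2\le6\,\mathbb E_p[V(\sigma_{\mathbf S}[z])\mid\xi].$$

At a smaller length, take the partition from Lemma 3. Let $\xi_S$ denote the bits outside $J_S$. Given $\xi$, the partition is fixed and its blocks of bits are independent. Efron–Stein gives
$$\operatorname{Var}_p(f_{\mathbf S}\mid\xi)\le\sum_{S\in\mathcal S}\mathbb E_p\big[\operatorname{Var}_p(f_{\mathbf S}\mid\xi_S)\,\big|\,\xi\big].$$
For each $S$,
$$\operatorname{Var}_p(f_{\mathbf S}\mid\xi_S)\le2\,\mathbb E_p\big[(f_{\mathbf S}-f_{(\mathbf S,S)})^2\mid\xi_S\big]+2\operatorname{Var}_p(f_{(\mathbf S,S)}\mid\xi_S).$$
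Since $(\mathbf S,S)$ hides $J_S$ at $\xi_S$, the last variance is at most $\mathbb E_p[W_{(\mathbf S,S)}\mid\xi_S]$ by induction. Summing and using (2) proves the first claim.

For the second claim, apply Efron–Stein to the two halves. The empty sequence hides each of them. ∎

**Lemma 5.** *For $0\le t<T$ and $r=T-t$,*
$$\Phi_t^2\le\pi^2K\Big[2\sum_{j=1}^r(2N)^jA_{t+j}^2+12(2N)^rD^2\Big].\tag{3}$$

*Proof.* Fix $\sigma$ and $\omega$, and put $m(p)=\mathbb E_pf_\emptyset$. This is a polynomial with $m(0)=Y(\sigma[\mathbf 0])$ and $m(1)=Y(\sigma[\mathbf 1])$. Differentiation and Cauchy–Schwarz give the Cramér–Rao bound
$$|m'(p)|=\frac{\big|\operatorname{Cov}_p\big(f_\emptyset,\sum_kz(k)\big)\big|}{p(1-p)}\le\sqrt{\frac{K\operatorname{Var}_p(f_\emptyset)}{p(1-p)}} .$$
The measure $dp/\sqrt{p(1-p)}$ on $(0,1)$ has mass $\pi$. Integrating, and applying Cauchy–Schwarz and Lemma 4, we obtain
$$(m(1)-m(0))^2\le\pi K\int_0^1\frac{2\,\mathbb E_pW_\emptyset}{\sqrt{p(1-p)}}\,dp .\tag{4}$$

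The partitions in Lemma 3 depend on $\omega$, but the scenarios appearing in (2) do not. For each fixed $z$, expanding (2) therefore gives
$$\mathbb E_\omega W_\emptyset(z)\le\sum_{j=1}^r(2N)^jA_{t+j}^2+6(2N)^rD^2 .$$
Take the expectation of (4) over $\omega$ and maximize over $\sigma$. ∎

### D. The Lower Bound

**Theorem 1.** *Consider any valid $T$-round protocol with at most $s$ uploads per client per round. Let $q=s$ if the schedule is oblivious, and $q=2s$ otherwise. Suppose $T\le B/q$, and put $N=(3qPT/B)^q$.*

*(a) There are binary inputs and a fixed crash pattern of at most $B$ PSs for which*
$$\mathbb EV\ge\tfrac1{48}(60NK)^{-T}.$$

*(b) If the protocol is deterministic, there are such inputs and such a pattern for which*
$$V\ge\tfrac1{48}(7N)^{-2T}.$$

*Proof.* (a) Put $\Lambda=60NK$. We prove $\Phi_t^2\le48\Lambda^{T-t}D^2$ by downward induction. Lemma 2 gives the case $t=T$.

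Suppose the claim holds above $t$. Since $\Lambda\ge100$, Lemma 2 gives, for $u>t$,
$$A_u^2\le(10/9)^2\cdot48\,\Lambda^{T-u}D^2\le60\,\Lambda^{T-u}D^2 .$$
Put $\theta=2N/\Lambda=1/(30K)\le1/60$. Substituting into (3),
$$\Phi_t^2\le\pi^2K\Big(\frac{120\,\theta}{1-\theta}+12\,\theta\Big)\Lambda^rD^2\le\frac{135\pi^2}{30}\Lambda^rD^2\le48\Lambda^rD^2 .$$
At $t=0$, this reads $1\le48\Lambda^TD^2$. A scenario attaining $D^2$ proves (a).

(b) Now $\omega$ is constant, so $D$ and $A_u$ are pointwise bounds. Fix $t<T$, and define
$$c_r=\sqrt{12}\,D,\qquad c_j=N(2A_{t+j+1}+c_{j+1})\quad(0\le j<r).$$
Suppose $\mathbf S$ has length $j$ and hides a subset $J$ of one half at $\xi$. We claim that $f_{\mathbf S}$ varies by at most $c_j$ over the extensions of $\xi$.

For $j=r$, this is Lemma 1. For $j<r$, move between two extensions by changing one part $J_S$ at a time. Comparing $f_{\mathbf S}$ with $f_{(\mathbf S,S)}$ at both ends of such a step bounds its effect by $2A_{t+j+1}+c_{j+1}$. There are at most $N$ steps, so the claim follows by induction.

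Changing the two halves in turn gives
$$\Phi_t\le2c_0=4\sum_{j=1}^rN^jA_{t+j}+\sqrt{48}\,N^rD .$$
Assume inductively that $\Phi_u\le\sqrt{48}(7N)^{T-u}D$ for $u>t$. Lemma 2 gives $A_u\le\frac76\sqrt{48}(7N)^{T-u}D$, so
$$\Phi_t\le\big(\tfrac79+\tfrac17\big)\sqrt{48}\,(7N)^rD\le\sqrt{48}\,(7N)^rD .$$
Finally, use $\Phi_0=1$. ∎

The faulty PSs in Theorem 1 never alter a message and never need to know a secret. Signatures and encryption therefore cannot circumvent it. Part (b) shows that, in this range of $T$, randomness is necessary for the disagreement to vanish as $K$ grows.

**Remark 1.** The distinction between the two kinds of schedule cannot be dropped. Take $B=T=s=1$. Let clients with input $0$ upload to PS 1 and all others to PS 2, and let these PSs announce their numbers of uploads. Either count reveals whether all clients chose the same PS. If they did, each client outputs its input, and otherwise it outputs $0$. This valid protocol has no disagreement on binary inputs under one crash.

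## VI. Upper Bound Analysis

### A. Analysis for the Fed-MS Exchange

Define
$$\rho=\frac{2P(P-B)}{(P-2B)K},\qquad \rho'=\frac{4B^2P(1+\ln 2P)}{(P-2B)^2K}+Pe^{-K/(8P)} .$$

**Lemma 6.** *Fix the models before one Fed-MS exchange. Let $V,V'$ be the disagreements before and after it. Let $R,R'$ be the ranges of one coordinate across the clients before and after it. Against any Byzantine adversary,*
$$\mathbb EV'\le\rho V,\qquad \mathbb ER'^2\le\rho'R^2 .$$

*Proof.* Let $\bar x$ be the mean model before the exchange, and fix $P-B$ benign PSs. In one coordinate, let $h_1\le\dots\le h_{P-B}$ be the values that a client records for these PSs.

For $B<j\le P-B$, the $j$-th smallest of all its $P$ values lies in $[h_{j-B},h_j]$. Its trimmed mean $y$ therefore satisfies
$$\frac1{P-2B}\sum_{j=1}^{P-2B}h_j\ \le\ y\ \le\ \frac1{P-2B}\sum_{j=B+1}^{P-B}h_j .\tag{5}$$
By convexity, $(y-c)^2\le\frac1{P-2B}\sum_j(h_j-c)^2$ for every $c$. Take $c$ to be the corresponding coordinate of $\bar x$, sum over coordinates, and average over clients.

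Given that a benign PS receives $n\ge1$ uploads, its uploaders are a uniform $n$-subset. Its average then has expected squared distance at most $V/n$ from $\bar x$. If $n=0$, the substituted models contribute exactly $V$ on average over clients. With $n\sim\mathrm{Bin}(K,1/P)$,
$$\mathbb EV'\le\frac{P-B}{P-2B}\,V\;\mathbb E\frac2{n+1}\le\rho V,$$
because $\mathbb E\frac1{n+1}\le\frac P{K+1}$.

For the second claim, (5) always gives $R'\le R$, so assume $R>0$. By a Chernoff bound, all PSs receive at least $K/(2P)$ uploads, except with probability $Pe^{-K/(8P)}$. Condition on upload counts with this property. All clients then record the same values $h_j$.

Hoeffding's inequality, which also holds without replacement [17], says that the mean of $n$ samples deviates from the population mean by at least $uR$ with probability at most $2e^{-2nu^2}$. Hence $M=\max_j(h_j-c)^2/R^2$ satisfies
$$\mathbb EM\le\int_0^\infty\min\{1,2Pe^{-Kv/P}\}\,dv=\frac PK(1+\ln2P).$$
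The two sums in (5) differ by the sum of the $B$ largest $h_j$ minus the sum of the $B$ smallest. Thus $R'\le\frac{2B}{P-2B}\sqrt M\,R$. Adding the exceptional event proves the claim. ∎

**Theorem 2.** *For inputs in the unit ball, $T$ Fed-MS exchanges give $\mathbb EV\le\rho^T$ against any Byzantine adversary. If $d=1$, they also give $\mathbb EV\le\rho'^{\,T}$.*

*Proof.* Apply Lemma 6 in each round, conditionally on the past. Initially $V\le1$. For $d=1$, use that initially $R\le2$ and that always $V\le R^2/4$. ∎

If $P\ge3B$ and $K\ge40P\ln P$, then $\rho'=O(B^2\log P/(PK))$. For scalar models in this regime, the bases of the upper and lower bounds differ by a factor $O(BT\log P)$. For the faults used in Theorem 1, only an absolute constant separates them.

**Proposition 1.** *If $P$ divides $K$, some valid protocol with one oblivious upload per round satisfies*
$$\mathbb EV\le\Big(\frac{8B}{PTK}\Big)^T$$
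*for all inputs in the unit ball and all fixed crash patterns.*

*Proof.* In each round, use shared randomness to assign $K/P$ clients to each PS uniformly at random. Each PS averages its uploads, and each client averages the answers it receives.

Consider round $t$, with current disagreement $V$. Let $b_t$ PSs crash in this round. Let $m\ge P/2$ PSs survive it, and let $a$ be the mean of their answers. A client also hears a fixed set of $j\le b_t$ crashing PSs. If $j=0$, its new model is $a$. Otherwise, its new model is $y=a+\frac j{m+j}(a'-a)$, where $a'$ is the mean of these $j$ answers.

The means of two disjoint uniform samples of sizes $n_1,n_2$ have expected squared distance $\frac{K}{K-1}V(\frac1{n_1}+\frac1{n_2})$. Therefore
$$\mathbb E\|y-a\|^2=\frac{j}{m(m+j)}\cdot\frac{PV}{K-1}\le\frac{8b_t}{PK}V .$$
The expected disagreement is thus multiplied by at most $8b_t/(PK)$. Since $\sum_tb_t\le B$, the AM–GM inequality completes the proof. ∎

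### B. Analysis for Cross-Checking

Let $X_t$ be the set of PSs that appear on the list of *every* benign PS in round $t$. We call them *exposed*. A benign PS sends the same message to all clients, so no benign PS ever suspects it. Hence $X_t$ contains only Byzantine PSs, and $X_t\subseteq X_{t+1}$.

**Lemma 7.** *In round $t$, each client's set $U$ contains all benign PSs and is disjoint from $X_t$. Two clients that receive the same round-$t$ messages from all PSs outside $X_t$ compute the same $U$.*

*Proof.* There are at least $P-B$ benign PSs, and they are mutually compatible. So they all belong to $U$.

An exposed PS is compatible only with Byzantine PSs, of which there are at most $B<P-B$. It therefore belongs to no set with the property in step 4. Thus $U$ is the largest such set within the complement of $X_t$. This set is determined by the lists sent from that complement. ∎

Call a PS *split* in round $t$ if no single message from it is received by more than $(1-\frac1{4B})K$ clients. Put
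$$\delta=2P(B+1)^2e^{-K/(8BP)} .$$

**Lemma 8.** *With probability at least $1-\delta$, the following hold for every benign PS $i$ and every round $t\le B+1$.*

1. *PS $i$ receives an upload in round $t$.*
2. *If $t\ge2$, then in round $t$ PS $i$ suspects every PS that was split in round $t-1$.*
3. *If at least $3K/4$ clients hold the same model at the start of round $t$, a strict majority of the uploaders of PS $i$ hold that model.*

*Proof.* Condition on the history before round $t$. The upload choices of this round are independent and uniform. Item 1 fails with probability at most $e^{-K/P}$.

For item 2, group the clients by the message they received from a given split PS. These groups can be arranged into two sides, each of size at least $K/(4B)$. If the largest group has at least that size, take it as one side. Otherwise, add groups to one side until it first reaches that size; it then has fewer than $K/2$ clients.

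PS $i$ suspects the split PS whenever it hears from both sides. This fails with probability at most $2e^{-K/(4BP)}$, and there are at most $B$ split PSs.

For item 3, let $Z$ be the number of uploaders of PS $i$ without the common model minus the number with it. Then
$$\Pr[Z\ge0]\le\mathbb E\,2^Z\le\Big(1+\frac1P\Big)^{K/4}\Big(1-\frac1{2P}\Big)^{3K/4}\le e^{-K/(8P)} .$$
A union bound over PSs and rounds gives at most $P(B+1)(2B+2)e^{-K/(8BP)}=\delta$. ∎

**Theorem 3.** *Suppose $f\le B<P/2$ PSs are Byzantine. With probability at least $1-\delta$, all clients in Algorithm 1 hold the same model from the end of round $f+1$ on. On the same event, each coordinate of this model lies in the range of the inputs in that coordinate.*

*Proof.* Work on the event of Lemma 8. By item 1 and Lemma 7, benign values form a strict majority in every client's median. Each coordinate of that median therefore lies in the range of the benign values. By induction, it lies in the range of the inputs. For the same reason, agreement persists once it is reached.

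Suppose first that in every round $t\le f$, some PS outside $X_t$ is split. By item 2, $X_{t+1}$ is then strictly larger than $X_t$ for each such $t$. So $X_{f+1}$ contains all Byzantine PSs. In round $f+1$, Lemma 7 shows that every client takes the median of exactly the benign values, and all clients agree.

Otherwise, there is a round $t\le f$ in which no PS outside $X_t$ is split. All but at most $B\cdot K/(4B)=K/4$ clients then receive identical messages from the PSs outside $X_t$. By Lemma 7, these clients adopt the same model $v$. By item 3, every benign PS broadcasts $v$ in round $t+1$. All clients therefore adopt $v$ in round $t+1\le f+1$. ∎

**Remark 2.** Algorithm 1 uploads $P$ old messages along with each model. If PS messages have $\ell$ bits, the row-and-column equality test [18] reduces this overhead to $O(P\sqrt\ell)$ bits.

Encode each message with a binary code of length $O(\ell)$ and constant relative distance $\gamma>0$, arranged as a square. A client uploads one fresh random row and one fresh random column of each codeword, with their indices. A PS suspects $j$ if a row and a column reported for $j$ conflict. Benign PSs still never suspect one another.

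Only item 2 of Lemma 8 changes. Except with probability $2e^{-K/(32BP)}$, both sides send at least $K/(8BP)$ clients to PS $i$. Form that many disjoint pairs across the sides. Each pair independently produces a conflict with probability at least $\gamma$. Theorem 3 thus holds with failure probability $O(PB^2)e^{-\Omega(K/(BP))}$.

### C. The Optimal Rate

**Corollary 1.** *Let $1\le B<P/2$. In every dimension, the quantity in (1) satisfies*
$$\frac1{48}\Big(\frac{B}{180\,PTK}\Big)^T\le\mathcal D(T)\le\Big(\frac{2P(P-B)}{(P-2B)K}\Big)^T\qquad(1\le T\le B),$$
*and $\mathcal D(T)\le\delta$ for $T\ge B+1$. If $K\ge P^3$ and $\delta\le\varepsilon\le1/K$, the least $T$ with $\mathcal D(T)\le\varepsilon$ is*
$$\Theta\Big(\min\Big\{B,\ \frac{\log(1/\varepsilon)}{\log K}\Big\}\Big),$$
*with absolute implied constants.*

*Proof.* The first display follows from Theorem 1 with $q=1$ and Theorem 2.

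For $T\ge B+1$, run Algorithm 1 and project each output onto the unit ball. This preserves validity and agreement, and it ensures $V\le1$ on the failure event.

Finally, $P\ge3$ and $K\ge P^3$ give $\rho\le2P^2/K\le K^{-1/10}$. For $T\le B$, they also give $\mathcal D(T)\ge(8640PK)^{-T}\ge K^{-5T}$. Together with the bound at $T=B+1$, these imply the last claim. ∎

### D. Consequences for Training

We return to the premise that clients restart from a common model after each aggregation. Let each training round contain $E$ local gradient steps.

**Corollary 2.**

*(a) Run Fed-MS from a common model, with the convention of Section IV for empty PSs. Suppose every stochastic gradient used has second moment at most $G^2$. Suppose the step sizes in training round $n$ are at most $\eta_n$, where $\eta_n\le2\eta_{n+1}$. If $\rho\le1/16$, the disagreement after the filter in round $n$ satisfies*
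$$\mathbb EV_n\le4\rho\,\eta_n^2E^2G^2 .$$

*(b) Replace the first aggregation by any valid protocol with $T\le B$ communication rounds and one oblivious upload per round. Let the first training round use a constant step size $0<\eta\le1/(\mu E)$. There are $\mu$-strongly convex quadratics, whose gradients in that round have norm at most $G$, and a fixed crash pattern such that*
$$\mathbb EV_1\ge\frac{\eta^2E^2G^2}{192}\Big(\frac B{180\,PTK}\Big)^T .$$

*Proof.* (a) Put $v_n=(\mathbb EV_n)^{1/2}$, so that $v_0=0$. Local training in round $n$ moves each model by at most $\eta_nEG$ in root mean square. Minkowski's inequality and Lemma 6 give
$$v_n\le\sqrt\rho\,(v_{n-1}+\eta_nEG).$$
If $v_{n-1}\le2\sqrt\rho\,\eta_{n-1}EG$, then $v_{n-1}\le\eta_nEG$, and hence $v_n\le2\sqrt\rho\,\eta_nEG$. The claim follows by induction.

(b) Take $F_k(w)=\frac\mu2(w-z(k)G/\mu)^2$ with $z\in\{0,1\}^K$, exact gradients and initial model $0$. After $E$ steps, client $k$ holds $z(k)\Delta$, where
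$$\Delta=\frac G\mu\big(1-(1-\eta\mu)^E\big)\ge\frac{\eta EG}2 .$$
Rescale inputs and outputs by $\Delta$, and apply Theorem 1(a). ∎

Fix $P$ and $B$, and let $K$ be large. Fed-MS then leaves a disagreement of $O(\eta^2E^2G^2/K)$ after every aggregation. No valid one-round aggregation on its upload schedule has a worst-case guarantee of smaller order.

## VII. Conclusion

We determined how the number of clients governs agreement through Byzantine PSs under oblivious sparse uploading. For fixed $P$ and $B$, each of the first $B$ rounds reduces the optimal mean-square disagreement by a factor of order $K$, and Fed-MS attains this order. One more round permits exact agreement, except with probability exponentially small in $K$.

Two questions remain open. The dependence on $P$ and $B$ is sharp for fixed crash patterns, but a gap remains for Byzantine faults. For one-upload schedules that depend on inputs or messages, the exponent of $K$ is settled here only for $T\le B/2$.

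## References

[1] S. Qi, H. Ma, Y. Zou, Y. Yuan, P. Li, and D. Yu, "Fed-MS: Fault tolerant federated edge learning with multiple Byzantine servers," in *ICDCS*, 2024.

[2] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *ICLR*, 2020.

[3] E.-M. El-Mhamdi, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault, "Genuinely distributed Byzantine machine learning," in *PODC*, 2020.

[4] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault, "Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning)," in *NeurIPS*, 2021.

[5] A. Del Pozzo, A. Desreumaux, M. Gestin, A. Rapetti, and S. Tucci-Piergiovanni, "Privacy-preserving federated averaging with Byzantine aggregators in asynchronous networks," arXiv:2601.04930, 2026.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *ICLR*, 2022.

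[7] D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[8] A. Fekete, "Asymptotically optimal algorithms for approximate agreement," *Distributed Computing*, vol. 4, 1990.

[9] M. Fuchs, D. Ghinea, Z. Parsaeian, and J. Rybicki, "Round and resilience-optimal approximate agreement on trees and block graphs," arXiv:2502.05591.

[10] M. Fischer and N. Lynch, "A lower bound for the time to assure interactive consistency," *Information Processing Letters*, vol. 14, 1982.

[11] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, 1980.

[12] B. Chor, M. Merritt, and D. Shmoys, "Simple constant-time consensus protocols in realistic failure models," *J. ACM*, vol. 36, 1989.

[13] M. Ben-Or, D. Dolev, and E. Hoch, "Brief announcement: Simple gradecast based algorithms," in *DISC*, 2010.

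[14] J. Wan, H. Xiao, E. Shi, and S. Devadas, "Expected constant round Byzantine broadcast under dishonest majority," in *TCC*, 2020.

[15] M. Fitzi and U. Maurer, "From partial consistency to global broadcast," in *STOC*, 2000.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.
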